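# A COMPLEX ANALYTIC APPROACH TO THE GEOMETRIC MEAN ON CROWN DOMAINS IN SEMISIMPLE GROUPS AND SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a simply connected complex semisimple Lie group and let $\Xi\subset G$ be the Akhiezer–Gindikin crown of its positive-definite elements. We prove that, for any finite set of data in $\Xi$, the equation characterizing the geometric mean has exactly one solution in $\Xi$. This solution is holomorphic in the data, and it has no continuous extension to data in a larger domain stable under conjugate transposition. By restriction we obtain unique means on explicit domains in real semisimple groups and in semisimple pseudo-Riemannian symmetric spaces, both taken up to covering. On the same domains, the Dirichlet problem for harmonic maps from a compact manifold with smooth boundary data is uniquely solvable.

**Key words.** geometric mean, bi-invariant mean, complex crown, pseudo-Riemannian symmetric spaces, harmonic maps

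**AMS subject classifications.** 47A64, 22E46, 53C35, 32M05, 58E20

## 1. Introduction.

The geometric mean of positive numbers $x_1,\dots,x_m$ solves $\sum_k\log(x_k^{-1}x)=0$. This equation also makes sense for complex numbers in the right half-plane, and for points of the right half of the unit circle it gives the mean angle. Thus the averaging of ratios and the averaging of angles are restrictions of one holomorphic function.

For positive-definite matrices, Moakher [21] and Bhatia and Holbrook [5] defined the geometric mean as the minimizer of a sum of squared Riemannian distances. With positive weights $w_k$ of sum one, it is the unique positive-definite solution of

$$\sum_{k=1}^m w_k\operatorname{Log}(P_k^{-1}P)=0. \tag{1.1}$$

Moakher was led to this mean by its resemblance to the mean of rotations [20], and he proposed carrying it over to other symmetric spaces. Equation (1.1) involves only geodesics, so it can be posed in any Lie group or symmetric space. However, the invariant metric is indefinite on a noncompact simple group, and on spaces such as de Sitter space. There a solution cannot be found by minimization.

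In Riemannian manifolds, the work of Karcher [15], Kendall [16], and Afsari [1] gives existence and uniqueness in simply connected complete manifolds of nonpositive curvature and in balls of controlled radius. For Lie groups, Buser and Karcher [6] and Pennec and Arsigny [23] treat sufficiently concentrated data. Their global results concern special groups, such as nilpotent ones. For accretive matrices, i.e., those with $A+A^*>0$, means of two variables are studied in [7, 3], and an inequality for their phases is proved in [24]. For several accretive matrices, the existence of a holomorphic continuation can be deduced from monotonicity [19] and a multivariable Löwner theorem [22]. That approach relies on the order of the cone, which a general symmetric space does not have.

We solve (1.1) on the crown $\Xi$ introduced in [2], an unbounded domain in a simply connected complex semisimple group $G$. For $G=SL(n,\mathbb C)$ it consists of the matrices

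$$g\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_n})g^*,\qquad g\in G,\quad \sum_j\theta_j=0,\quad |\theta_j-\theta_l|<\pi .$$

Our main result, Theorem 3.6, states that for data in $\Xi$ there is exactly one solution in $\Xi$, and that it is holomorphic in the data. Among domains stable under $P\mapsto P^*$, the crown cannot be enlarged (Proposition 3.8). The theorem passes to each component of the intersection of $\Xi$ with a closed totally geodesic analytic submanifold. In particular, it applies to real semisimple groups and semisimple pseudo-Riemannian symmetric spaces, up to covering. Throughout, uniqueness means uniqueness within the stated domain.

The proof combines the complex convexity theorem of Gindikin and Krötz [10] with an interpolation argument. The latter carries the contraction property of positive-definite means to the whole crown, as a Hölder estimate independent of the number of variables. From it we obtain a convex function that separates pairs of points. The use of such functions for means and harmonic maps is due to Kendall [16]; what is new here is their existence on the crown.

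Section 2 collects the facts we need about the crown and the logarithm. The mean is constructed in section 3 and specialized in section 4. Section 5 treats harmonic maps.

## 2. Preliminaries.

We realize $G$ as a closed subgroup of some $SL(n,\mathbb C)$ that is stable under conjugate transposition, and we write $\|\cdot\|$ for the Frobenius norm. Let $\mathfrak g$ be the Lie algebra of $G$, let $\mathfrak p$ be the space of its Hermitian elements, and put $U=G\cap U(n)$ and $\mathcal P=\exp\mathfrak p$. The *geodesics* of $G$ are the curves $t\mapsto Pe^{tZ}$ with $P\in G$ and $Z\in\mathfrak g$.

Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, so that $\mathfrak h=\mathfrak a+i\mathfrak a$ is a Cartan subalgebra. Let $W$ be the Weyl group, $\mathfrak a^+$ a closed Weyl chamber, and $B=\exp(\mathfrak h)N$ the corresponding Borel subgroup. We write $H\prec H'$ if $H\in\operatorname{conv}(WH')$. For $H'\in\mathfrak a^+$ this implies $\lambda(H)\le\lambda(H')$ for every fundamental weight $\lambda$, and the converse holds if also $H\in\mathfrak a^+$.

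The spectral radius of $\operatorname{ad}Z$ is denoted by $\rho(Z)$. On $\mathfrak p$ it is a $U$-invariant norm.

### 2.1. The crown.

The crown is the set

$$\Xi=\{ge^{iY}g^*:\ g\in G,\ Y\in\mathfrak p,\ \rho(Y)<\pi\}.$$

It contains $\mathcal P$ and is invariant under congruence, inversion, and conjugate transposition. It is the usual crown of the symmetric space $G/U$, whose complexification $(G\times G)/G$ we identify with $G$ by $(a,b)\mapsto ab^{-1}$. This identification doubles exponents, so $\pi$ replaces the customary $\pi/2$.

We use three known results.

**(A)** (See [2] and [18, Remark 2.2].) The set $\Xi$ is open in $G$, and $(X,Y)\mapsto e^Xe^{iY}e^X$ is a diffeomorphism of $\mathfrak p\times\{Y\in\mathfrak p:\rho(Y)<\pi\}$ onto $\Xi$.

The *phase* $\varphi(P)$ of $P=e^Xe^{iY}e^X$ is the element of $\mathfrak a^+$ that is $U$-conjugate to $Y$. It is continuous, and polar decomposition shows that it is invariant under congruence. Moreover, $W\varphi(P^{-1})=-W\varphi(P)$. For $0\le r<1$ we put

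$$\Xi_r=\{P\in\Xi:\rho(\varphi(P))\le r\pi\}.$$

**(B)** (Complex convexity theorem [10]; see [17, section 2.1] for the general statement and its sources.) There is a holomorphic map $h:\Xi\to\mathfrak h$ with $h(I)=0$ such that

$$P\in N^*e^{h(P)}N,\qquad \operatorname{Im}h(P)\prec\varphi(P).$$

The middle factor of an element of $N^*\exp(\mathfrak h)N$ is unique. By continuity, therefore, $h(e^aPe^a)=h(P)+2a$ for $a\in\mathfrak a$, and $h(e^{iY})=iY$ for $Y\in\mathfrak a$ with $\rho(Y)<\pi$.

**(C)** (See [4, Chapter 6].) Let $d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|$ be the Riemannian distance of positive-definite matrices. For any two geodesics $\gamma,\tilde\gamma$ in $\mathcal P$, the function $t\mapsto d(\gamma(t),\tilde\gamma(t))$ is convex.

**Lemma 2.1.** *For $r<1$ the set $\Xi_r$ is closed in $G$, and there is a constant $C_r$ such that*

$$2\|X\|\le C_r+\max_{k\in U}\|h(kPk^*)\|\qquad\text{for all }P=e^Xe^{iY}e^X\in\Xi_r. \tag{2.1}$$

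*Proof.* Choose $k\in U$ with $a=kXk^*\in\mathfrak a^+$. Then

$$h(kPk^*)=2a+h(e^{ikYk^*}).$$

The last term is bounded because $\rho(Y)\le r\pi$. This proves (2.1).

Suppose that $P$ also stays in a compact subset of $G$. Let $R_\lambda$ be the representation with fundamental highest weight $\lambda$, equipped with a $U$-invariant inner product, and let $v$ be a unit highest weight vector. Then

$$e^{\lambda(h(kPk^*))}=\langle R_\lambda(kPk^*)v,v\rangle$$

is bounded, so $\lambda(a)$ is bounded above. Also $\lambda(a)\ge0$, since $a\in\mathfrak a^+$. Hence $X$ is bounded, and closedness follows by passing to convergent subsequences of $X$ and $Y$. ∎

### 2.2. The logarithm.

We need a logarithm on a strip twice as wide as the usual one. Let $\mathfrak e$ be the open set of $Z\in\mathfrak g$ such that all eigenvalues of $\operatorname{ad}Z$ have imaginary part in $(-2\pi,2\pi)$. The following lemma is standard Lie theory, and we include its proof.

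**Lemma 2.2.** *The exponential maps $\mathfrak e$ biholomorphically onto an open subset of $G$. This subset contains $e^HN$ for every $H\in\mathfrak h\cap\mathfrak e$.*

*Proof.* For $Z\in\mathfrak e$ the operator $(e^{\operatorname{ad}Z}-1)/\operatorname{ad}Z$ is invertible. Thus $\exp$ is locally biholomorphic at $Z$, and every element of $\mathfrak g$ commuting with $e^Z$ commutes with $Z$.

Suppose that $e^Z=e^{Z'}$ with $Z,Z'\in\mathfrak e$. Then $Z$ and $Z'$ commute and $e^{Z-Z'}=I$, so their nilpotent parts agree. After a conjugation, their semisimple parts lie in $\mathfrak h$. Since $G$ is simply connected, these differ by $2\pi iq$ with $q$ in the coroot lattice. Hence the open polytope $V=\{Y\in\mathfrak a:\rho(Y)<2\pi\}$ meets $V+2\pi q$. Apart from walls, $V$ is the union of the $W$-translates of the fundamental alcove. The affine Weyl group acts simply transitively on alcoves, so $q=0$ and $Z=Z'$.

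Finally, by the Jordan decomposition in $B$, an element of $e^HN$ is conjugate to $e^He^T$, where $T$ is nilpotent and commutes with $e^H$. Then $T$ commutes with $H$, so $e^He^T=e^{H+T}$ and $H+T\in\mathfrak e$. ∎

We denote the inverse map by $\operatorname{Log}$. It commutes with conjugation and satisfies $\operatorname{Log}(g^{-1})=-\operatorname{Log}g$. The symbol $\log$ is reserved for the principal matrix logarithm.

## 3. Means in the crown.

### 3.1. Mean of two matrices.

**Proposition 3.1.** *Let $P,Q\in\Xi$. Then $\operatorname{Log}(P^{-1}Q)$ is defined, and*

$$P\#_tQ:=P\exp\big(t\operatorname{Log}(P^{-1}Q)\big),\qquad 0\le t\le1,$$

*is the unique geodesic from $P$ to $Q$ that lies in $\Xi$. Furthermore,*

$$\varphi(P\#_tQ)\prec(1-t)\varphi(P)+t\varphi(Q). \tag{3.1}$$

*Proof.* Replacing $P,Q$ by $g^*Pg,g^*Qg$ conjugates $P^{-1}Q$, so we may assume that $P^{-1}Q\in B$. Comparing middle factors in $Q=P(P^{-1}Q)$ gives $P^{-1}Q\in e^HN$ with $H=h(Q)-h(P)$. By (B) we have $\rho(\operatorname{Im}H)<2\pi$. Lemma 2.2 now shows that the logarithm is defined.

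Next, let $\gamma$ be a geodesic segment contained in $\Xi$, and let $\lambda$ be a fundamental weight. We claim that $\lambda\circ\varphi\circ\gamma$ is convex. Fix $t$. After a congruence, $\gamma(t)=e^{iY}$ with $Y=\varphi(\gamma(t))$, and then

$$\gamma(t+s)=e^{iY}\gamma(t-s)^{-1}e^{iY}.$$

Since $e^{iY}$ normalizes $N$ and $N^*$, the two sides of

$$2iY=h(\gamma(t+s))-h(\gamma(t-s)^{-1})$$

have the same exponential. They agree at $s=0$, and hence for all admissible $s$ by continuity. Taking imaginary parts and applying (B), we obtain

$$2\lambda(\varphi(\gamma(t)))\le\lambda(\varphi(\gamma(t+s)))+\lambda(\varphi(\gamma(t-s))).$$

A continuous midpoint convex function is convex, so the claim holds.

Consider now the pairs $(P,Q)\in\Xi\times\Xi$ for which $P\#_tQ\in\Xi$ for all $t\in[0,1]$. They form an open set containing the diagonal. For these pairs the claim gives (3.1), so the segment lies in $\Xi_r$ whenever its endpoints do. As $\Xi_r$ is closed in $G$, this set of pairs is also closed in $\Xi\times\Xi$. By connectedness it is all of $\Xi\times\Xi$.

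Finally, suppose that $Pe^{tZ}\in\Xi$ for $0\le t\le1$. The identity $\operatorname{Log}e^{tZ}=tZ$ holds for small $t$, and by analyticity it holds up to $t=1$. This proves uniqueness. ∎

In particular, (1.1) is meaningful throughout $\Xi$.

**Definition 3.2.** *Let $\mu$ be a Borel probability measure with compact support in $\Xi$. A geometric mean of $\mu$ is a point $P\in\Xi$ such that*

$$\int\operatorname{Log}(Q^{-1}P)\,d\mu(Q)=0. \tag{3.2}$$

A subset of $\Xi$ is *convex* if it is stable under all the operations $\#_t$, $0\le t\le 1$. A function on a convex set is *convex* if it is convex along the segments $t\mapsto P\#_tQ$. These notions, and all results below, also apply to $\Xi\times\Xi$, which is the crown for $G\times G$.

### 3.2. Iterated means and convex functions.

An *iterated mean* $F(P_1,\dots,P_l)$ is a finite nesting of operations $\#_t$ in which each variable occurs once. The identity map is allowed. Replacing each $\#_t$ by linear interpolation gives a convex combination $\sum c_jP_j$, and we call the $c_j$ the *weights* of $F$.

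Each $F$ is holomorphic on $\Xi^l$, maps $\Xi_r^l$ into $\Xi_r$, and maps $\mathcal P^l$ into $\mathcal P$. By (C) and induction,

$$d\big(F(P_1,\dots,P_l),F(Q_1,\dots,Q_l)\big)\le\sum_jc_j\,d(P_j,Q_j)\qquad(P_j,Q_j\in\mathcal P). \tag{3.3}$$

The values of all iterated means at points of a set $K$ form its convex hull. We denote the closure of this hull by $\overline{\operatorname{co}}\,K$.

The next proposition is the main step. Its constants do not depend on $F$ or $l$.

**Proposition 3.3.** *Let $K\subset\Xi$ be compact. Then $\overline{\operatorname{co}}\,K$ is a compact convex subset of $\Xi$. Moreover, there are $C,\eta>0$ such that*

$$\|F(P_1,\dots,P_l)-F(Q_1,\dots,Q_l)\|\le C\Big(\sum_jc_j\|P_j-Q_j\|\Big)^{\eta} \tag{3.4}$$

*for every iterated mean $F$ and all $P_j,Q_j\in K$.*

*Proof.* All constants and compact sets in this proof depend only on $G$ and $K$. For $P=e^Xe^{iY}e^X\in K$ and $\zeta\in\mathbb C$, put

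$$P(\zeta)=e^Xe^{\zeta Y}e^X.$$

Then $P(i)=P$, and $P(s)\in\mathcal P$ for real $s$. More generally, $P(s+i\tau)=ge^{i\tau Y}g^*$ with $g=e^Xe^{sY/2}$. Since $K$ is compact, there are $R>1$ and $r<1$ such that $P(\zeta)\in\Xi_r$ for all $P\in K$ and $|\zeta|\le R$. On this disk,

$$\Phi(\zeta)=F(P_1(\zeta),\dots,P_l(\zeta))$$

is holomorphic with values in $\Xi_r$.

Applying (3.3) with all $Q_j=I$ shows that $\Phi(0)$ lies in a fixed compact subset of $\mathcal P$. Hence the holomorphic functions $\zeta\mapsto h(k\Phi(\zeta)k^*)$, $k\in U$, are uniformly bounded at $0$. By (B), their imaginary parts are uniformly bounded on the disk.

Fix $R'\in(1,R)$. The Borel–Carathéodory inequality, applied to each coordinate, bounds these functions uniformly on $|\zeta|\le R'$. By (2.1) and (A), $\Phi$ maps this smaller disk into a fixed compact subset of $\Xi$. Taking $\zeta=i$ shows that $\overline{\operatorname{co}}\,K$ is a compact subset of $\Xi$. It is convex by continuity of $\#_t$.

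Define $\tilde\Phi$ in the same way from the $Q_j$, and let $\varepsilon=\sum_jc_j\|P_j-Q_j\|$. By (A), the maps $P\mapsto P(s)$, $-R'\le s\le R'$, are uniformly Lipschitz on $K$. On compact subsets of $\mathcal P$, the distance $d$ is comparable to the Euclidean distance. Therefore (3.3) gives

$$\|\Phi(s)-\tilde\Phi(s)\|\le C\varepsilon,\qquad -R'\le s\le R'.$$

After enlarging $C$, we also have $\|\Phi-\tilde\Phi\|\le C$ on the upper half of the disk $|\zeta|\le R'$. Apply the two-constants theorem to the subharmonic function $\log\|\Phi-\tilde\Phi\|$. It gives $\|\Phi(i)-\tilde\Phi(i)\|\le C\varepsilon^\eta$, where $\eta$ is the harmonic measure at $i$ of the diameter of the half-disk. This is (3.4). ∎

We now take the convex envelope of the Euclidean distance. The estimate (3.4) prevents this envelope from vanishing off the diagonal.

**Proposition 3.4.** *Every compact set $K\subset\Xi$ lies in the interior of a compact convex set $\mathcal K\subset\Xi$ with the following properties.*

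(i) *There are $c,\eta>0$ and a convex function $\Psi$ on $\mathcal K\times\mathcal K$ such that*

$$c\|P-Q\|^{1/\eta}\le\Psi(P,Q)\le\|P-Q\|. \tag{3.5}$$

(ii) *Every nonempty compact convex set $\mathcal C\subset\mathcal K$ is the zero set of a bounded nonnegative convex function $\Psi_{\mathcal C}$ on $\mathcal K$.*

*Proof.* Let $\mathcal K$ be the closed convex hull of a compact neighborhood of $K$ in $\Xi$. Define

$$\Psi(P,Q)=\inf\sum_jc_j\|P_j-Q_j\|,$$

where the infimum is over all iterated means $F$ and all $P_j,Q_j\in\mathcal K$ with $F(P_1,\dots,P_l)=P$ and $F(Q_1,\dots,Q_l)=Q$. The identity map gives the upper bound in (3.5). Proposition 3.3, applied to $\mathcal K$, gives the lower bound.

Suppose that $F$ represents $(P,Q)$ and $F'$ represents $(P',Q')$. Then $F\#_tF'$ represents $(P\#_tP',Q\#_tQ')$, with weights $(1-t)c_j$ and $tc'_j$. Thus $\Psi$ is convex.

For (ii), put $\Psi_{\mathcal C}(P)=\inf_{Q\in\mathcal C}\Psi(P,Q)$. This function is convex because $\Psi$ and $\mathcal C$ are convex. By (3.5), it is bounded and vanishes exactly on $\mathcal C$. ∎

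The following supporting inequality is the usual route to Jensen's inequality for a connection; compare [8].

**Lemma 3.5.** *Let $f$ be a bounded convex function on a convex set $\mathcal K\subset\Xi$, and let $P$ be an interior point of $\mathcal K$. Then $f$ is Lipschitz near $P$, and there is a real linear form $\ell$ on $\mathfrak g$ such that*

$$f(Q)\ge f(P)+\ell\big(\operatorname{Log}(P^{-1}Q)\big)\qquad(Q\in\mathcal K). \tag{3.6}$$

*Proof.* Fix a small $\delta>0$. For distinct $Q,Q'$ sufficiently close to $P$, put $Z=\operatorname{Log}(Q^{-1}Q')$. The segment from $Q$ to $Qe^{\delta Z/\|Z\|}$ lies in $\mathcal K$ and passes through $Q'$. Convexity gives $f(Q')-f(Q)\le2\|Z\|\sup|f|/\delta$, which proves the Lipschitz property.

The directional derivative

$$f'(Z)=\lim_{t\downarrow0}\frac{f(Pe^{tZ})-f(P)}{t}$$

exists by convexity, and it is finite and positively homogeneous. We have

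$$(Pe^{tZ})\#_{1/2}(Pe^{tZ'})=Pe^{t(Z+Z')/2}+O(t^2).$$

Together with convexity and the Lipschitz property, this shows that $f'$ is subadditive. The Hahn–Banach theorem gives a linear form $\ell\le f'$. Finally, convexity along the segment from $P$ to $Q$ gives $f'(\operatorname{Log}(P^{-1}Q))\le f(Q)-f(P)$. ∎

### 3.3. Existence and uniqueness of the mean.

**Theorem 3.6.** *Every Borel probability measure $\mu$ with compact support in $\Xi$ has exactly one geometric mean $\mathfrak G(\mu)$ in $\Xi$. It satisfies*

$$\mathfrak G(\mu)\in\overline{\operatorname{co}}(\operatorname{supp}\mu),\qquad \varphi(\mathfrak G(\mu))\prec\int\varphi\,d\mu. \tag{3.7}$$

*For fixed positive weights $w_1,\dots,w_m$ of sum one, the solution $\mathfrak G(P_1,\dots,P_m)$ of (1.1) is a holomorphic map $\Xi^m\to\Xi$. On $\mathcal P^m$ it is the Riemannian mean.*

*Proof.* Let $P$ and $P'$ be means of $\mu$. Choose $\mathcal K$ as in Proposition 3.4, with $P$, $P'$, and $\operatorname{supp}\mu$ in its interior. Integrating (3.6) and using (3.2), we obtain

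$$f(P)\le\int f\,d\mu \tag{3.8}$$

for every bounded convex function $f$ on $\mathcal K$. The choice $f=\Psi_{\mathcal C}$ with $\mathcal C=\overline{\operatorname{co}}(\operatorname{supp}\mu)$ gives the first assertion in (3.7). The choices $f=\lambda\circ\varphi$ give the second.

In $\Xi\times\Xi$, the point $(P,P')$ is a mean of the image of $\mu$ under $Q\mapsto(Q,Q)$. The same inequality therefore gives

$$\Psi(P,P')\le\int\Psi(Q,Q)\,d\mu(Q)=0,$$

and $P=P'$ by (3.5).

For existence, first fix the weights and let $\Sigma\subset\Xi^{m+1}$ be the set of all $(P,P_1,\dots,P_m)$ satisfying (1.1). The derivative of the left-hand side of (1.1) with respect to $P_1$ is invertible. Hence $\Sigma$ is a complex manifold of the same dimension as $\Xi^m$.

By uniqueness, the projection $\Sigma\to\Xi^m$ is injective. An injective holomorphic map between complex manifolds of equal dimension is biholomorphic onto an open set. The image contains $(I,\dots,I)$. It is also closed, since the means of data in a compact set $K$ lie in the compact set $\overline{\operatorname{co}}\,K$. The image is therefore $\Xi^m$, which proves existence and holomorphy for finite data.

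The Riemannian mean of points of $\mathcal P$ lies in $\mathcal P$ and solves (1.1), so it equals $\mathfrak G$.

A general $\mu$ is a weak limit of finitely supported probability measures on $\operatorname{supp}\mu$. Their means lie in the compact set $\overline{\operatorname{co}}(\operatorname{supp}\mu)$, and any limit point solves (3.2). ∎

The three invariance properties of [21] persist, the second in a stronger form.

**P1.** *Reordering.* The mean is unchanged when the pairs $(w_k,P_k)$ are permuted.

**P2.** *Two-sided translation.* If $a,b\in G$, and all $P_k$ and $aP_kb$ lie in $\Xi$, then

$$\mathfrak G(aP_1b,\dots,aP_mb)=a\,\mathfrak G(P_1,\dots,P_m)\,b.$$

**P3.** *Inversion.* $\mathfrak G(P_1^{-1},\dots,P_m^{-1})=\mathfrak G(P_1,\dots,P_m)^{-1}$.

In each case the proposed value solves the required equation, because $\operatorname{Log}$ commutes with conjugation and changes sign under inversion. For P2 we must also check that this value lies in $\Xi$. We have $(aPb)\#_t(aQb)=a(P\#_tQ)b$ whenever the four endpoints lie in $\Xi$. Thus $a\,\overline{\operatorname{co}}\{P_k\}\,b=\overline{\operatorname{co}}\{aP_kb\}\subset\Xi$, and (3.7) applies.

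By P2, data lying in any translate $a\Xi b$ have a well-defined bi-invariant mean, independent of the translate chosen.

**Corollary 3.7.** *For $P_1,\dots,P_m\in\Xi$, put $S_1=P_1$ and $S_j=S_{j-1}\#_{1/j}P_j$, with the indices of the data read modulo $m$. Then $S_j$ converges to the equally weighted mean, locally uniformly on $\Xi^m$.*

*Proof.* Pointwise convergence on $\mathcal P^m$ is Holbrook's theorem [13]. The maps $S_j$ are holomorphic, and they are locally uniformly bounded by Proposition 3.3. Since $\mathfrak g=\mathfrak p\oplus i\mathfrak p$, a holomorphic function on $\Xi^m$ is determined by its restriction to $\mathcal P^m$. Thus every subsequential limit equals $\mathfrak G$, and Montel's theorem completes the proof. ∎

### 3.4. Maximality of the crown.

**Proposition 3.8.** *Fix $m\ge2$ and positive weights. For every $P_0\in\partial\Xi$, the mean $\mathfrak G(P,P^*,\dots,P^*)$ has no limit in $G$ as $P\to P_0$ within $\Xi$. Consequently, if $\mathcal D\supsetneq\Xi$ is a connected open subset of $G$ with $\mathcal D^*=\mathcal D$, then $\mathfrak G$ has no continuous extension $\mathcal D^m\to G$.*

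*Proof.* Put $c=2w_1-1\in(-1,1)$. For $P=e^Xe^{iY}e^X$, substitution in (1.1) gives

$$\mathfrak G(P,P^*,\dots,P^*)=e^Xe^{icY}e^X\in\Xi_{|c|}.$$

Suppose that this has a limit as $P\to P_0$. Since $\Xi_{|c|}$ is closed, (A) shows that $X$ has a limit $X_0$. Passing to a subsequence in $Y$, we obtain $P_0=e^{X_0}e^{iY_0}e^{X_0}$ with $\rho(Y_0)=\pi$. After a congruence, we may assume that $P_0=e^{iY_0}$.

Choose $T\ne0$ in $\mathfrak g$ with $[Y_0,T]=\pi T$. Then $[Y_0,T^*]=-\pi T^*$. Hence $X_1=T+T^*$ is a nonzero element of $\mathfrak p$ with $e^{iY_0}X_1e^{-iY_0}=-X_1$. It follows that both paths

$$e^{isY_0}\qquad\text{and}\qquad e^{X_1}e^{isY_0}e^{X_1}$$

tend to $P_0$ as $s\uparrow1$. Along them the mean tends to $e^{icY_0}$ and $e^{X_1}e^{icY_0}e^{X_1}$, respectively. These points are distinct by (A), a contradiction.

The last assertion follows because $\mathcal D$ contains a point $P_0\in\partial\Xi$ together with $P_0^*$. ∎

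## 4. Means in real groups and symmetric spaces.

A closed submanifold $S\subset G$ is *totally geodesic* if it contains every geodesic tangent to it. Every closed subgroup has this property.

**Proposition 4.1.** *Let $S\subset G$ be a closed, real analytic, totally geodesic submanifold, and let $D$ be a connected component of $S\cap\Xi$. Then $D$ is convex, and every probability measure with compact support in $D$ has exactly one geometric mean in $D$.*

*Proof.* Fix $P\in D$. The class of $P\operatorname{Log}(P^{-1}Q)$ modulo $T_PS$ is a real analytic function of $Q\in D$. It vanishes near $P$, and hence on all of $D$. Thus $P\#_tQ$ lies in $S\cap\Xi$, and so in $D$. Since $D$ is closed in $\Xi$, the result follows from Theorem 3.6. ∎

On $D$, equation (1.1) is intrinsic. It says that the initial velocities of the geodesics in $D$ from $P$ to the data have weighted sum zero.

### 4.1. Explicit domains.

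Let $\iota$ be an involutive automorphism or antiautomorphism of $G$, viewed as a real Lie group, that commutes with $*$. It maps geodesics to geodesics, and

$$\iota(e^Xe^Ze^X)=e^{\iota X}e^{\iota Z}e^{\iota X}.$$

Let $S$ be the component of $I$ in the common fixed set of finitely many commuting maps of this kind. It is a closed totally geodesic analytic submanifold. Writing $\mathfrak s=T_IS$, we obtain from the uniqueness in (A) that

$$S\cap\Xi=\{e^Xe^Ze^X:\ X\in\mathfrak s\cap\mathfrak p,\ Z\in\mathfrak s\cap i\mathfrak p,\ \rho(Z)<\pi\}. \tag{4.1}$$

This set is contractible, so it is a single component $D$ and lifts to every covering of $S$. There is no restriction on the size of $X$.

Now let $\mathfrak g_0=\mathfrak k_0\oplus\mathfrak p_0$ be a real semisimple Lie algebra with Cartan involution $\vartheta$. Take $\mathfrak g=\mathfrak g_0\otimes\mathbb C$, with $*=-\vartheta$ on $\mathfrak g_0$. Formula (4.1) covers the following cases.

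1. *Real semisimple groups.* Conjugation with respect to $\mathfrak g_0$ gives the real form $S=G_0$. The bi-invariant mean exists and is unique on the set of $e^Xe^Ze^X$ with $X\in\mathfrak p_0$, $Z\in\mathfrak k_0$, and $\rho(Z)<\pi$.

2. *Crowns of Riemannian symmetric spaces.* Extend $\vartheta$ holomorphically and take $\iota(P)=\vartheta(P)^{-1}$. Then $D$ is the crown of the Riemannian symmetric space of $\mathfrak g_0$. Thus the Riemannian mean of every symmetric space of noncompact type extends to a holomorphic map $D^m\to D$.

3. *Semisimple pseudo-Riemannian symmetric spaces.* Let $\sigma$ be an involution of $\mathfrak g_0$, and choose $\vartheta$ to commute with it. Use the conjugation together with $\iota(P)=\sigma(P)^{-1}$. The map $g\mapsto g\sigma(g)^{-1}$ identifies $G_0/G_0^\sigma$ with $S$, and $\mathfrak s$ is the $(-1)$-eigenspace of $\sigma$ in $\mathfrak g_0$. Every semisimple symmetric space arises in this way up to covering.

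For example, let $n\ge2$. In de Sitter space $-x_0^2+x_1^2+\dots+x_n^2=1$, the domain $D$ is swept out by boosting an open hemisphere. It is the whole static patch $x_1>|x_0|$. In anti-de Sitter space $x_0^2+x_1^2-x_2^2-\dots-x_n^2=1$, it is the region $x_0>0$, $|x_1|<1$.

*Remark* 4.2. Let $Y_k\in\mathfrak p$ with $\rho(Y_k)<\pi$. The function $\zeta\mapsto\mathfrak G(e^{\zeta Y_1},\dots,e^{\zeta Y_m})$ is holomorphic near the strip $|\operatorname{Im}\zeta|\le1$. For real $\zeta$ it is a Riemannian mean of positive-definite matrices. At $\zeta=i$ it is the solution in $U\cap\Xi$ of (1.1) for the unitary data $e^{iY_k}$. This explains, for any number of matrices, the resemblance to means of rotations noticed in [21].

### 4.2. Reduction of accretive matrices to the crown.

Diagonalizing the Hermitian and skew-Hermitian parts simultaneously by congruence, we can write any accretive matrix as

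$$A=g\operatorname{diag}(e^{i\theta_1},\dots,e^{i\theta_n})g^*,\qquad \tfrac\pi2>\theta_1\ge\dots\ge\theta_n>-\tfrac\pi2.$$

Let $\theta(A)$ denote this vector of phases. For $G=SL(n,\mathbb C)$, the relation $\prec$ is ordinary majorization.

**Corollary 4.3.** *For accretive matrices $A_1,\dots,A_m$ and positive weights of sum one, the equation $\sum_kw_k\log(A_k^{-1}A)=0$ has exactly one accretive solution. It satisfies $\theta(A)\prec\sum_kw_k\theta(A_k)$, and it is real if the data are real.*

*Proof.* Put $z(A)=\frac1n\operatorname{tr}\log A$ and $\tilde A=e^{-z(A)}A$. Shrinking the phases continuously to zero shows that $\operatorname{Im}z(A)$ is their average. Hence $\tilde A\in\Xi$, and $\varphi(\tilde A)$ is $\theta(A)$ with this average subtracted.

For accretive $A$ and $A'$, each eigenvalue of $A^{-1}A'$ has the form $x^*A'x/x^*Ax$, so it avoids $(-\infty,0]$. The identity

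$$\log(A^{-1}A')=(z(A')-z(A))I+\operatorname{Log}(\tilde A^{-1}\tilde A')$$

holds near $(I,I)$, and therefore for all accretive pairs by analyticity. The equation thus splits into

$$z(A)=\sum_kw_kz(A_k),\qquad \tilde A=\mathfrak G(\tilde A_1,\dots,\tilde A_m).$$

This proves uniqueness.

Conversely, put $z=\sum_kw_kz(A_k)$ and $A=e^z\,\mathfrak G(\tilde A_1,\dots,\tilde A_m)$. By (3.7), $A$ is congruent to a diagonal unitary matrix with phases majorized by $\sum_kw_k\theta(A_k)$. Hence $A$ is accretive and $z(A)=z$, so $A$ is a solution. For real data, uniqueness gives $A=\bar A$. ∎

## 5. Harmonic maps.

Let $M$ be a Riemannian manifold. A smooth map $u:M\to G$ is *harmonic* if

$$\operatorname{div}(u^{-1}\nabla u)=0. \tag{5.1}$$

For maps into the symmetric spaces of section 4.1, this is the usual harmonic map equation. Expanding the logarithm to second order shows that (5.1) holds at $x_0$ exactly when

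$$\Delta\big[\operatorname{Log}(u(x_0)^{-1}u)\big](x_0)=0. \tag{5.2}$$

It is therefore the infinitesimal form of (3.2).

For Riemannian targets, the Dirichlet problem was solved in nonpositive curvature in [11] and in regular balls in [12, 14]. For indefinite targets the energy is not bounded below. We use Proposition 3.4 in its place, following Kendall's principle [16].

**Theorem 5.1.** *Let $M$ be a compact connected smooth Riemannian manifold with nonempty smooth boundary. Let $D$ be $\Xi$ or any of the domains in Proposition 4.1. Every smooth map $b:\partial M\to D$ extends to exactly one smooth harmonic map $u:M\to D$. Its image lies in $\overline{\operatorname{co}}\,b(\partial M)$.*

*Proof.* Let $u$ be harmonic, and let $f$ be a bounded convex function whose domain contains the image of $u$ in its interior. By Lemma 3.5 and (5.2), $f\circ u$ is continuous. At each interior point it is also touched from below by a smooth function whose Laplacian vanishes there. Hence $f\circ u$ is subharmonic.

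Taking $f=\Psi_{\mathcal C}$ with $\mathcal C=\overline{\operatorname{co}}\,b(\partial M)$, the maximum principle gives the assertion about the image. If $u$ and $u'$ are two solutions, the same argument in $\Xi\times\Xi$ gives $\Psi(u,u')=0$, so $u=u'$. Since $\mathcal C\subset D$, it remains to prove existence for $D=\Xi$.

*Step 1: two Liouville properties.* Let $v:\mathbb R^d\to\Xi$ be harmonic with relatively compact image, and choose $\mathcal K$ with the closure of this image in its interior. Push the normalized Lebesgue measures of the balls $B_R(0)$ forward by $v$. Let $\nu$ be a weak limit of these measures along a sequence $R\to\infty$, and choose $P\in\operatorname{supp}\nu$.

The function $\psi=\Psi(v,P)$ is bounded and subharmonic. Its average over $B_R(x)$ is at least $\psi(x)$ and differs by $o(1)$ from its average over $B_R(0)$. Therefore

$$\int\Psi(Q,P)\,d\nu(Q)=\sup\psi.$$

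On $\operatorname{supp}\nu$, the integrand is continuous and at most $\sup\psi$, so it equals $\sup\psi$ there. Taking $Q=P$ gives $\sup\psi=0$. Thus $v$ is constant.

Suppose instead that $v$ is defined on a closed half-space and equals a constant $P$ on its boundary. Then $\Psi(v,P)$ is bounded, subharmonic, and zero on the boundary. By the Phragmén–Lindelöf principle it vanishes, so $v$ is again constant.

*Step 2: an a priori bound.* By (A), we may identify $\Xi$ diffeomorphically with a Euclidean space $\mathbb E$. In these coordinates (5.1) has the form

$$\Delta u=\Gamma(u)(\nabla u,\nabla u)$$

with $\Gamma$ smooth. Consider all solutions with boundary values $sb$, $0\le s\le1$. Their images lie in one compact subset of $\Xi$, by the convex hull property and Proposition 3.3. We claim that their gradients are uniformly bounded.

Otherwise, take solutions $u_j$ with $L_j=\max|\nabla u_j|\to\infty$. Multiply the metric of $M$ by $L_j^2$ and center at a point where the maximum is attained. The rescaled maps have gradients bounded by one and uniformly bounded Laplacians. The first and second derivatives of their boundary values tend to zero.

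By the interior and boundary $W^{2,q}$ estimates with $q>d=\dim M$ [9, Chapter 9], a subsequence converges locally in $C^1$. The limit $v$ is defined on $\mathbb R^d$ or on a closed half-space. It solves the equation and is smooth by elliptic regularity. Its image is relatively compact, it is constant on the boundary if there is one, and $|\nabla v|=1$ at some point. This contradicts Step 1.

*Step 3: degree.* For $v\in C^1(M,\mathbb E)$, let $T_s(v)$ be the $W^{2,q}$ solution of

$$\Delta u=\Gamma(v)(\nabla v,\nabla v),\qquad u|_{\partial M}=sb.$$

This is a compact homotopy on $C^1(M,\mathbb E)$. Its fixed points are smooth harmonic maps, and they are uniformly bounded by Step 2.

For $s=0$ the only fixed point is $0$, by uniqueness. Its index is one, because $\|T_0(v)\|_{C^1}=O(\|v\|_{C^1}^2)$ near $0$. The Leray–Schauder degree of $\mathrm{id}-T_1$ on a large ball is therefore one, and $T_1$ has a fixed point. ∎

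## 6. Conclusion.

The geometric mean of positive-definite matrices is the restriction of a holomorphic mean on the crown. On that domain it is still the unique solution of (1.1), and no larger domain stable under conjugate transposition admits a continuous extension. Restriction to totally geodesic submanifolds gives unique means, and unique solutions of the Dirichlet problem, on the domains (4.1) in semisimple groups and symmetric spaces of any signature.

Two questions remain open. The constants in Proposition 3.3 depend on the group, and a version independent of dimension would be a first step toward operator algebras. Also, we have proved maximality only for the complex crown; we have not determined which of its real sections are maximal in their own symmetric spaces.
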